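# NONLINEAR ERROR BOUNDS BY APPROXIMATE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of R. Zhang concerns a proper lower semicontinuous function that is bounded from below on a Banach space. It turns a local lower bound on the subgradients, nondecreasing in the distance to a set, into a nonlinear error bound for that set. We give a short proof that uses no variational principle. A single approximate minimization inequality is first summed and then passed to the limit. The subdifferential need only obey Fermat's rule and the exact sum rule for continuous convex perturbations. The monotonicity must be assumed on $[0,2\varepsilon]$ rather than on the printed interval $[0,\varepsilon]$, and we determine what remains true under the printed assumption. With a variable weight, the same argument gives the sharp integral form of the bound.

**Key words:** *nonlinear error bounds, abstract subdifferentials, inexact proximal iteration, Ekeland's variational principle*

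**Mathematics Subject Classification:** *49J52, 90C31*

---

## 1 Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty set and $f:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous function bounded from below. We wish to estimate the distance $\mathrm d(x,C)$ by the residual $f(x)-\inf f$.

**Definition 1.1.** *Let $\psi:\mathbb R_+\to\mathbb R_+$ vanish at $0$. We say that $f$ gives a $\psi$-error bound for $C$ on a set $V\subset X$ when*

$$\psi(\mathrm d(x,C))\le f(x)-\inf f\qquad\forall\,x\in V.\tag{1}$$

Building on Cornejo, Jourani and Zălinescu [4] and Penot [13], Zhang [15, Theorem 2.1] obtained (1) near a point of $C$ whenever the norms of nearby subgradients dominate a nondecreasing function of $\mathrm d(x,C)$. His conditions for inequality systems, stationary sets and weak sharp minima are derived from that theorem. Corvellec and Motreanu [5] and Azé and Corvellec [3] obtained sharp estimates of this type for sublevel sets, using the strong slope and a change of metric. Drusvyatskiy and Ioffe [8] reached the sharp quadratic constant by repeatedly improving a weaker one. Cuong and Kruger [6] give a unified account with short proofs.

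The shortest proofs known to us, including those of [6] and [15], rest on Ekeland's variational principle [9]. The usual proof of that principle orders the space by the relation $f(y)+\sigma\|y-x\|\le f(x)$. It checks that this relation is transitive and has closed lower sections, nearly minimizes $f$ over one section after another, and shows that the sections shrink to a point. See Gigli [10] for a concise version and a transfinite alternative.

We show that the error bound needs none of this structure. We nearly minimize $f+\sigma\|\cdot-x_{n-1}\|$ over the whole space and call the result $x_n$. Testing this choice against $x_{n-1}$ bounds the length of the sequence. Testing it against a fixed point identifies the limit. The resulting proof is self-contained, and is about as long as the deduction from Ekeland's principle alone in [15].

The iteration itself is of a familiar kind. It is a proximal point method with summable errors, as in Rockafellar [14] and Auslender [2], with the distance left unsquared. Attouch and Soubeyran [1] studied descent processes with such a cost of moving and related them to Ekeland's principle. Khanh, Kruger and Thao [12] used a different iteration as a substitute for the principle in regularity theory. Domínguez Corella [7] derives Ekeland-type principles from gradient flows, when these exist. We do not know a source for the argument below, although one so short may be folklore. Our contribution is the proof, and we do not claim the estimates as new.

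Throughout, $X^*$ is the dual of $X$, with norm $\|\cdot\|_*$. We write $\mathbb B(x,r)$ for a closed ball and $[a]_+$ for $\max\{a,0\}$.

Section 2 proves Zhang's theorem and corrects one interval in its printed statement. Section 3 obtains the integral form under the same hypotheses, and Section 4 concludes.

## 2 Nonlinear Error Bounds

The standing assumptions on $X$ and $f$ are those of Section 1. The symbol $\partial$ denotes any subdifferential with the following properties, in which $g:X\to\mathbb R$ is convex and continuous:

(a) $0\in\partial h(x)$ whenever $h$ is proper and lower semicontinuous and has a local minimum at $x\in\operatorname{dom}h$;

(b) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ for $x\in\operatorname{dom}f$;

(c) $\partial g$ is the subdifferential of convex analysis.

Every subdifferential admitted in [15] has these properties. We use them only with $g=\sigma\|\cdot-z\|$, $\sigma>0$, whose subgradients have norm at most $\sigma$. For this choice they give

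$$f(z)\le f(y)+\sigma\|y-z\|\quad\forall\,y\in X\qquad\Longrightarrow\qquad\|v\|_*\le\sigma\ \text{ for some }v\in\partial f(z).\tag{2}$$

**Theorem 2.1.** *Let $\bar x\in C\subset X$ and $\varepsilon>0$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing on $[0,2\varepsilon]$ and satisfy*

$$\phi(\mathrm d(x,C))\le\|v\|_*\qquad\forall\,v\in\partial f(x),\quad\forall\,x\in\mathbb B(\bar x,2\varepsilon).\tag{3}$$

*Let $\psi:\mathbb R_+\to\mathbb R_+$ vanish at $0$, and suppose that every $t\in(0,\varepsilon]$ admits some $\lambda\in(0,t]$ with*

$$\psi(t)\le\lambda\,\phi(t-\lambda).\tag{4}$$

*Then*

$$\psi(\mathrm d(x,C))\le f(x)-\inf f\qquad\forall\,x\in\mathbb B(\bar x,\varepsilon).\tag{5}$$

*Proof.* Fix $x\in\mathbb B(\bar x,\varepsilon)$ and put $t:=\mathrm d(x,C)\le\varepsilon$. We may assume $t>0$ and $f(x)<\infty$. Take $\lambda$ from (4), let $\eta>0$, and set $\sigma:=(f(x)-\inf f+\eta)/\lambda$.

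Start from $x_0:=x$. Since $f$ is proper and bounded from below, we can successively choose $x_n\in\operatorname{dom}f$ with

$$f(x_n)+\sigma\|x_n-x_{n-1}\|\le f(y)+\sigma\|y-x_{n-1}\|+2^{-n}\eta\qquad\forall\,y\in X.\tag{6}$$

Put $y=x_{n-1}$ in (6) and sum over $n\ge1$. The values of $f$ telescope, leaving

$$\sigma\sum_{n\ge1}\|x_n-x_{n-1}\|\le f(x)-\inf f+\eta=\sigma\lambda .$$

Hence $x_n$ converges to some $z\in\mathbb B(x,\lambda)$.

Now fix $y$ in (6) and let $n\to\infty$. Lower semicontinuity gives $f(z)\le f(y)+\sigma\|y-z\|$, so by (2) some $v\in\partial f(z)$ has $\|v\|_*\le\sigma$. Since $z\in\mathbb B(\bar x,2\varepsilon)$ and $t-\lambda\le\mathrm d(z,C)\le2t\le2\varepsilon$, we obtain

$$\psi(t)\le\lambda\phi(t-\lambda)\le\lambda\phi(\mathrm d(z,C))\le\lambda\sigma=f(x)-\inf f+\eta .$$

Let $\eta\downarrow0$. □

**Remarks.**

(a) In [15, Theorem 2.1], $\phi$ is assumed nondecreasing only on $[0,\varepsilon]$. With that assumption the statement is false, as Example 2.2 shows. This appears to be a misprint: the proof there also evaluates $\phi$ at a distance that may reach $2\varepsilon$, and Theorems 2.5 and 5.3 of [15] are stated with $[0,2\varepsilon]$.

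(b) Our proof uses monotonicity only on $[0,2t]$. Under the printed assumption it therefore gives the inequality in (5) at every $x\in\mathbb B(\bar x,\varepsilon)$ with $\mathrm d(x,C)\le\varepsilon/2$. In particular, it gives the inequality on $\mathbb B(\bar x,\varepsilon/2)$. Example 2.2 shows that this radius cannot be increased.

(c) The limit $z$ satisfies a weak form of the conclusion of Ekeland's principle. The full principle also asserts that the minimum is strict and that $f(z)+\sigma\|z-x\|\le f(x)$. Neither assertion is needed for (5). This is why (6) can be unconstrained: the values $f(x_n)$ need not decrease, and no iterate has to be compared with any earlier one except its predecessor.

(d) The proof also covers the directional derivative version [15, Theorem 2.5]. The axioms imposed there on $\mathrm df$ turn the premise of (2) into $\mathrm df(z;u)\ge-\sigma\|u\|$ for all $u\in X$. A direction $u\ne0$ with $\mathrm df(z;u)\le-\|u\|\phi(\mathrm d(z,C))$ then gives $\phi(\mathrm d(z,C))\le\sigma$. This inequality is all that was taken from (3).

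**Example 2.2.** Let $X=\mathbb R$, $C=\{0\}$, $\bar x=0$ and $\varepsilon=1$. Let $\phi$ equal $1$ on $[0,1]$ and $0$ elsewhere, so that $\phi$ is nondecreasing on $[0,\varepsilon]$. The function $\psi(t)=t$ satisfies (4) with $\lambda=t$. For $0<\delta<1$ put

$$f(x):=[1+\delta-x]_+ .$$

This function is convex and continuous, and $\inf f=0$. Condition (3) holds, because $\partial f(x)=\{-1\}$ for $|x|\le1$, while $\phi(|x|)=0$ for $|x|>1$. Nevertheless, the inequality in (5) fails whenever $(1+\delta)/2<x\le1$.

## 3 Error Bounds in Integral Form

The product $\lambda\phi(t-\lambda)$ in (4) is the area of one rectangle under the graph of $\phi$. If the weight in (6) decreases with the distance already travelled, the telescoping sum becomes a Riemann sum and recovers the whole area. This gives the estimate of [3, 5] in the present setting, with no change of metric and no continuity assumption on $\phi$.

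**Theorem 3.1.** *Let $\bar x\in C\subset X$ and $\varepsilon>0$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing on $[0,2\varepsilon]$ and satisfy (3). Then*

$$\int_0^{\mathrm d(x,C)}[\phi(s)]_+\,ds\le f(x)-\inf f\qquad\forall\,x\in\mathbb B(\bar x,\varepsilon).\tag{7}$$

*Proof.* Fix $x\in\mathbb B(\bar x,\varepsilon)$. As before, we may assume $t:=\mathrm d(x,C)>0$ and $f(x)<\infty$. Put $w(r):=[\phi(t-r)]_+$ for $0\le r\le t$, and $w(r):=0$ for $r>t$. Then $w$ is bounded and nonincreasing, and

$$w(r)\le\|v\|_*\qquad\forall\,r\ge0,\quad\forall\,y\in\mathbb B(x,r),\quad\forall\,v\in\partial f(y).\tag{8}$$

For $r>t$ this is trivial. For $r\le t$ it follows from (3), since $y\in\mathbb B(\bar x,2\varepsilon)$ and $t-r\le\mathrm d(y,C)\le2\varepsilon$.

Let $0<\eta<t$ and define the nonincreasing function

$$p(r):=\max\{w(r+\eta)-\eta,\ \eta\}.$$

Start from $x_0:=x$ and $r_0:=0$. Choose $x_n$ as in (6), with $\sigma$ replaced by $\sigma_n:=p(r_{n-1})$, and set $r_n:=r_{n-1}+\|x_n-x_{n-1}\|$. Putting $y=x_{n-1}$ and summing, we get

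$$\eta\,r_n\le\int_0^{r_n}p(r)\,dr\le\sum_{k=1}^n\sigma_k(r_k-r_{k-1})\le f(x)-\inf f+\eta.\tag{9}$$

Thus $r_n$ increases to a finite limit $\rho$, and $x_n$ converges to some $z\in\mathbb B(x,\rho)$. The weights $\sigma_n$ decrease to some $\sigma\ge\eta$. Passing to the limit in (6) gives the premise of (2), so $w(\rho)\le\sigma$ by (8).

For large $n$ we have $r_{n-1}+\eta\ge\rho$, and hence

$$w(\rho)\le\sigma\le\sigma_n\le\max\{w(\rho)-\eta,\ \eta\}.$$

This forces $w(\rho)\le\eta$. The function $w(r+\eta)-\eta$ is therefore nonpositive for $r\ge\rho$, and it never exceeds $p(r)$. By (9),

$$\int_\eta^t w(r)\,dr-\eta t=\int_0^t\big(w(r+\eta)-\eta\big)\,dr\le\int_0^\rho p(r)\,dr\le f(x)-\inf f+\eta .$$

Letting $\eta\downarrow0$ and substituting $s=t-r$ yields (7). □

**Remarks.**

(a) Inequality (7) implies (5), because $\lambda\phi(t-\lambda)\le\int_{t-\lambda}^t[\phi(s)]_+\,ds$.

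(b) The bound (7) is sharp for every $\phi$ that is continuous and nondecreasing on $\mathbb R_+$ with $\phi(0)=0$. For $X=\mathbb R$, $C=\{0\}$ and $f(x)=\int_0^{|x|}\phi(s)\,ds$, both (3) and (7) hold with equality.

Power functions give error bounds of higher order. When $C$ is the set of minimizers of $f$, these describe weak sharp minima of higher order.

**Corollary 3.2.** *Let $\bar x\in C\subset X$ and let $\varepsilon,\mu,\kappa>0$. Suppose that $\mu[\mathrm d(x,C)]^\kappa\le\|v\|_*$ for all $x\in\mathbb B(\bar x,2\varepsilon)$ and $v\in\partial f(x)$. Then*

$$\frac{\mu}{\kappa+1}\,[\mathrm d(x,C)]^{\kappa+1}\le f(x)-\inf f\qquad\forall\,x\in\mathbb B(\bar x,\varepsilon).\tag{10}$$

*Proof.* Apply Theorem 3.1 with $\phi(s):=\mu|s|^\kappa$. □

The corresponding constant in [15, Corollary 5.4] is the smaller number $\mu\kappa^\kappa/(\kappa+1)^{\kappa+1}$. For $\kappa=1$, compare [8, Theorem 4.5]. The limiting case $\kappa=0$ belongs to the classical theory of linear error bounds; see [11, Section 7.1].

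## 4 Conclusion

With its monotonicity interval corrected, Zhang's theorem follows from two uses of inequality (6). Summation and the completeness of $X$ produce a nearby limit point. Lower semicontinuity and the subdifferential axioms then produce a small subgradient at that point. No ordering, nested sets or variational principle is required. Letting the weight depend on the length of the sequence gives the sharp integral bound under the same hypotheses.

## References

[1] H. Attouch and A. Soubeyran, "Worthwhile-to-move" behaviors as temporary satisficing without too many sacrificing processes, arXiv:0905.1238, 2009.

[2] A. Auslender, Numerical methods for nondifferentiable convex optimization, *Math. Programming Stud.* 30 (1987) 102–126.

[3] D. Azé and J.-N. Corvellec, Nonlinear local error bounds via a change of metric, *J. Fixed Point Theory Appl.* 16 (2014) 351–372.

[4] O. Cornejo, A. Jourani and C. Zălinescu, Conditioning and upper-Lipschitz inverse subdifferentials in nonsmooth optimization problems, *J. Optim. Theory Appl.* 95 (1997) 127–148.

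[5] J.-N. Corvellec and V.V. Motreanu, Nonlinear error bounds for lower semicontinuous functions on metric spaces, *Math. Program.* 114 (2008) 291–319.

[6] N.D. Cuong and A.Y. Kruger, Error bounds revisited, arXiv:2012.03941, 2020.

[7] A. Domínguez Corella, Metric gradient flows and variational principles, arXiv:2608.01262, 2026.

[8] D. Drusvyatskiy and A.D. Ioffe, Quadratic growth and critical point stability of semi-algebraic functions, arXiv:1309.1446, 2013.

[9] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[10] N. Gigli, Some examples of use of transfinite induction in analysis, arXiv:2512.16973, 2025.

[11] A.D. Ioffe, Metric regularity. Theory and applications – a survey, arXiv:1505.07920, 2015.

[12] P.Q. Khanh, A.Y. Kruger and N.H. Thao, An induction theorem and nonlinear regularity models, arXiv:1410.3032, 2014.

[13] J.-P. Penot, Well-behavior, well-posedness and nonsmooth analysis, *Pliska Stud. Math. Bulgar.* 12 (1998) 141–190.

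[14] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976) 877–898.

[15] R. Zhang, Nonlinear functional error bounds, *Pac. J. Optim.* 1 (2005) 219–231.
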